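\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scap}[2]{\left\langle #1, #2 \right\rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Super Fast Rates for Structured Prediction with Neural Networks}
\author{Claude}
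\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a margin condition of exponent $\alpha$, a plug-in predictor learned from $n$ observations can have an excess risk far below $1/n$. Such ``super fast'' rates rest on pointwise concentration of the surrogate estimate. This is known for linear smoothers and regular parametric models, whereas neural networks are singular and are trained by local search. We prove that every model that is analytic in its parameters behaves in this respect like a linear model. This covers deep networks and transformers of any fixed size with GELU, SiLU or tanh activations. If the model contains the target then, for every input distribution, all stationary points of the training loss within a constant of the minimum are at distance $O(n^{-1/2})$ from the target in supremum norm, with Gaussian tails. For any discrete loss their excess risk is $O(n^{-(1+\alpha)/2})$, and gradient descent with random restarts reaches this rate in fewer than $n$ steps per run. Neither identifiability nor an invertible Fisher information is assumed. The exponent is optimal, and it relies on analyticity: for every piecewise analytic activation that is not analytic, such as ReLU, the worst-case exponent drops to $(1+\alpha)/(2+\alpha)$, which is less than one.
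\end{abstract}

\section{Introduction}

A system that predicts a class, a ranking or a sentence is usually trained on a smooth surrogate, such as the squared error or the cross-entropy, and its output is then decoded into a discrete decision. The decision is right as soon as the surrogate error at the input is smaller than the gap between the best decision and its competitors. If small gaps are rare, decisions converge much faster than the surrogate does. \citet{Audibert2007} made this precise for binary classification, and \citet{Cabannes2021} for structured prediction with any finite output space.

These results need the surrogate estimate to concentrate at almost every input. A bound on the mean squared error is not enough, since it allows large errors on a set of mass $1/n$. \citet{Cabannes2021} establish pointwise concentration for nearest neighbors and kernel ridge regression, which are linear in the labels. They close by asking for an extension to deep learning models, and suggest going through the concentration of the estimated parameter $\theta_n$ around the true one $\theta^*$.

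For neural networks this route meets two obstacles. First, a network with more units than necessary represents the target on a singular set of parameters, where the Fisher information degenerates. The estimate need not converge, and its distance to this set can be much larger than $n^{-1/2}$. Second, training returns an approximate stationary point of a non-convex function, and not a global minimizer. We show that, for analytic models, neither obstacle affects the rate.

\subsection{Contributions}
\begin{itemize}
\item In Section~\ref{sec:setting}, we give two geometric properties of analytic models. Finitely many moments control the supremum norm of the error, and a small error is almost tangent to the model, whatever the singularity.
\item In Section~\ref{sec:rates}, we deduce our main result, sub-Gaussian concentration in supremum norm for all stationary points below a fixed level of the training loss. It yields the rate $n^{-(1+\alpha)/2}$ for any discrete loss and any input distribution.
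\item In Section~\ref{sec:gd}, we show that $n/\log^2 n$ steps of gradient descent reach this rate, either with random restarts, or from a fixed neighborhood of $\theta^*$ without any constraint or penalty.
\item In Section~\ref{sec:activation}, we determine the worst-case exponent for every piecewise analytic activation. It takes only two values, and exceeds one only in the analytic case.
\end{itemize}

\subsection{Related work}

\paragraph{Margin conditions.}
The margin condition is due to \citet{Mammen1999}. Exponential rates under its strongest form appear in \citet{Koltchinskii2005}. We use the surrogate framework of \citet{Ciliberto2016}. In contextual linear optimization, \citet{Hu2022} obtain the exponent $(1+\alpha)/(2+\alpha)$ for general parametric classes, and $(1+\alpha)/2$ when pointwise convergence is available, as for non-degenerate generalized linear models.

\paragraph{Neural network classifiers.}
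Analyses by empirical processes give rates no faster than $1/n$ \citep{Kim2021}. Faster rates have been obtained under a hard margin: in the kernel regime \citep{HuWang2022}, when concentration of the estimator is assumed \citep{Vigogna2022}, and for penalized global minimizers \citep{Tepakbong2025}. The preprint \citet{Sup2026} gives nonparametric supremum norm rates for least squares over Lipschitz-constrained ReLU networks. To our knowledge, the exponent $(1+\alpha)/2$ was not known for singular networks.

\paragraph{Singular models.}
Likelihood asymptotics without identifiability were studied by \citet{Fukumizu2003} and \citet{Watanabe2009}. The closest work to ours is that of Watanabe. Through resolution of singularities, he shows that a global maximum likelihood estimate has a Kullback--Leibler error of order $1/n$, for a fixed target in an analytic model. Our Lemma~\ref{lem:moments} plays the role of his normal form, and part~(a) of Theorem~\ref{thm:concentration} is a uniform, non-asymptotic relative of his result. The idea of deriving inequalities for an analytic family from a finitely generated ideal goes back to Bautin \citep[see][]{Francoise1997}.

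\paragraph{Stationary points.}
\citet{Mei2018} locate the stationary points of an empirical risk when those of the population risk are non-degenerate. \citet{Foster2018} combine uniform convergence of gradients with a gradient inequality, which gives rates that depend on the exponent in that inequality. Sharp results exist for particular singular models, such as over-specified Gaussian mixtures \citep{Dwivedi2020}. Our Lemma~\ref{lem:euler} is a curve selection argument in the style of \citet{Milnor1968}, and our passage from a gradient inequality to an iteration count follows \citet{Attouch2009}.

\section{Structured Prediction with Analytic Models}
\label{sec:setting}

This section sets up the learning problem and the models, and states the two geometric facts behind our results.

\subsection{Surrogate estimation and margin}

Let $(X_i,Y_i)_{i\le n}$ be independent samples from a law $\rho$ on a product $\X\times\Y$ of measurable spaces, with input marginal $\rho_\X$. Predictions lie in a finite set $\mathcal Z$. The risk of $f:\X\to\mathcal Z$ is $\cR(f)=\E[\ell(f(X),Y)]$, for a bounded loss $\ell$. We write
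\[
\ell(z,y)=\scap{\psi(z)}{\phi(y)},\qquad g^*(x)=\E[\phi(Y)\mid X=x],
\]
where $\psi$ and $\phi$ are bounded maps into a Euclidean space $\cH$, and $\norm{\psi}\le c_\psi$. This is always possible with $\cH=\R^{\mathcal Z}$. A function $g:\X\to\cH$ is \emph{decoded} by taking for $f(x)$ a minimizer of $z\mapsto\scap{\psi(z)}{g(x)}$, ties being broken in a fixed order. Decoding $g^*$ gives a minimizer $f^*$ of the risk.

The \emph{gap} $\gamma(x)$ is the smallest positive value of $\scap{\psi(z)-\psi(f^*(x))}{g^*(x)}$ over $z\in\mathcal Z$, or $+\infty$ if there is none. We consider two margin conditions, for some $t_0,\alpha,c_\alpha>0$:
\begin{align}
&\text{no-density separation:} && \gamma(X)\ge t_0\ \text{ almost surely},\label{eq:hard}\\
&\text{low-density separation:} && \Pbb(\gamma(X)\le t)\le c_\alpha t^\alpha\ \text{ for all }t>0.\label{eq:soft}
\end{align}
They are implied by the conditions of the same names in \citet{Cabannes2021}. They enter through the following standard inequality.

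\begin{lemma}[Calibration in supremum norm]\label{lem:cal}
Let $f$ be decoded from $g$, and let $e=2c_\psi\norm{g-g^*}_{L^\infty(\rho_\X)}$. Then $\cR(f)-\cR(f^*)\le e\,\Pbb(\gamma(X)\le e)$.
\end{lemma}
\begin{proof}
The excess loss at $x$ is $\scap{\psi(f(x))-\psi(f^*(x))}{g^*(x)}$. By definition of $f(x)$, it is at most $\scap{\psi(f(x))-\psi(f^*(x))}{g^*(x)-g(x)}\le e$. It is also either zero or at least $\gamma(x)$.
\end{proof}

\subsection{Parametric surrogates}

A model is a family of functions $u_\theta:\X\to V$, where $V$ is a subspace of $\cH$. The parameter ranges over a compact convex semialgebraic set $\Theta\subset\R^p$, for instance a box or a ball.

\begin{assumption}[Analytic model]\label{ass:analytic}
There is an open set $U\subset\C^p$ containing $\Theta$ such that $(\theta,x)\mapsto u_\theta(x)$ has a bounded extension to $U\times\X$ that is holomorphic in $\theta$, measurable in $x$, and $V$-valued for real $\theta$.
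\end{assumption}

No regularity in $x$ is required, and $\rho_\X$ is arbitrary. The model is fitted with the training loss
\[
\cL_n(\theta)=\frac1n\sum_{i=1}^n\Big(\Omega(u_\theta(X_i))-\scap{u_\theta(X_i)}{\phi(Y_i)}\Big),
\]
and its estimate of $g^*$ is $g_\theta=\nabla\Omega\circ u_\theta$.

\begin{assumption}[Smooth surrogate]\label{ass:surrogate}
The function $\Omega:\cH\to\R$ is of class $C^2$, and its Hessian is positive definite on $V$ at every point of $V$.
\end{assumption}

\begin{assumption}[Well-specified model]\label{ass:specified}
There exists $\theta^*\in\Theta$ such that $g^*=g_{\theta^*}$.
\end{assumption}

\begin{example}[Neural networks]
Assumption~\ref{ass:analytic} holds when $\X\subset\R^d$ is compact and $u$ is real analytic on a neighborhood of $\Theta\times\X$. This includes every finite composition of affine maps, products, softmax attention, layer normalization with a positive offset, and activations such as tanh, sigmoid, softplus, GELU or SiLU. Least squares corresponds to $\Omega(u)=\norm u^2/2$. For finite $\Y$, the cross-entropy corresponds to a one-hot $\phi$ and $\Omega(u)=\log\sum_y e^{u_y}$. There $V$ is the space of centered logits, and centering changes neither $\cL_n$ nor $g_\theta$. Taking log-probabilities as logits covers autoregressive models of bounded length.
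\end{example}

\subsection{Geometric understanding}

The simplest singular model shows what an analysis in parameter space loses.

\begin{example}[A singular model]\label{ex:singular}
Take least squares with $Y=\pm1$, $u_\theta(x)=\theta^k$ for an odd $k$, and $\theta^*=0$. The minimizer $\theta_n$ is of order $n^{-1/(2k)}$. Comparing empirical and population gradients only shows that stationary points satisfy $|\theta|^{2k-1}\lesssim n^{-1/2}$, that is, $|u_\theta|\lesssim n^{-k/(4k-2)}$. Yet all of them satisfy $|u_\theta|\lesssim n^{-1/2}$. The reason is Euler's identity $\theta^k=k\theta^{k-1}\cdot(\theta/k)$: the error is a direction in which the model can move, so a stationary point must have fitted the data in that direction.
\end{example}

To generalize this, let $Du_\theta$ be the derivative in $\theta$, and consider
\[
\cT=\big\{u_\theta-u_{\theta'}-Du_\theta\,v\ :\ \theta,\theta'\in\Theta,\ v\in\R^p,\ \norm v\le1\big\}.
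\]
This family contains the differences (take $v=0$) and the tangent directions (take $\theta'=\theta$). Its span is in general infinite-dimensional. Nevertheless its norms are equivalent.

\begin{lemma}[Finitely many moments]\label{lem:moments}
Under Assumption~\ref{ass:analytic}, there are a set $\X_0$ with $\rho_\X(\X_0)=1$, measurable functions $b_1,\dots,b_K$ from $\X$ to the unit ball of $\cH$, and constants $\kappa,C\ge1$ with the following properties. Write $\norm h_\infty=\sup_{x\in\X_0}\norm{h(x)}$ and $M(h)=(\E\scap{h(X)}{b_j(X)})_{j\le K}$, and let $|\cdot|$ be the maximum norm on $\R^K$.
\begin{enumerate}
\item[(i)] Every $h\in\cT$ satisfies $|M(h)|\le\norm h_{L^2}\le\norm h_\infty\le\kappa|M(h)|$.
\item[(ii)] For $\epsilon\in(0,1]$, the set $\cT_1=\{h/\norm h_\infty:h\in\cT,\ \norm h_\infty>0\}$ has an $\epsilon$-net for $\norm\cdot_\infty$ with at most $(C/\epsilon)^C$ elements.
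\end{enumerate}
\end{lemma}

The second fact is that Euler's identity holds approximately near every singularity. Let $N(\theta)$ be the normal cone of $\Theta$ at $\theta$, which is $\{0\}$ at interior points, and let $r(\theta)=\norm{u_\theta-u_{\theta^*}}_\infty$.

\begin{lemma}[Approximate Euler identity]\label{lem:euler}
Under Assumption~\ref{ass:analytic}, for every $\theta^*\in\Theta$ and $\eta>0$ there are $r_0,\beta\in(0,1)$ such that, for every $\theta\in\Theta$ with $r(\theta)\le r_0$, some vector $v$ orthogonal to $N(\theta)$ satisfies
\[
\norm v\le r(\theta)^\beta
\qquad\text{and}\qquad
\norm{u_\theta-u_{\theta^*}-Du_\theta\,v}_\infty\le\eta\,r(\theta).
\]
\end{lemma}

The condition $r(\theta)\le r_0$ concerns functions, so $\theta$ may be far from $\theta^*$. Both lemmas are proved in Appendix~\ref{app:geometry}.

\section{Rate acceleration at stationary points}
\label{sec:rates}

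We measure the quality of training by the suboptimality and by the slope,
\[
\Delta_n(\theta)=\cL_n(\theta)-\min_\Theta\cL_n,\qquad
s_n(\theta)=\min_{\nu\in N(\theta)}\norm{\nabla\cL_n(\theta)+\nu}.
\]
Stationary points, including saddle points, are those with $s_n(\theta)=0$. From now on, $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Uniform concentration}

\begin{theorem}[Concentration for analytic models]\label{thm:concentration}
Under Assumptions~\ref{ass:analytic}, \ref{ass:surrogate} and~\ref{ass:specified}, there are constants $C,c,\epsilon_0>0$ and random variables $Z_n\ge0$, with
\begin{equation}\label{eq:tail}
\Pbb(Z_n>t)\le C\exp(-cnt^2)\qquad\text{for all }n\ge1\text{ and }t>0,
\end{equation}
such that the following holds almost surely.
\begin{enumerate}
\item[(a)] For all $\theta\in\Theta$, \ $\norm{g_\theta-g^*}_\infty\le C\big(Z_n+\Delta_n(\theta)^{1/2}\big)$.
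\item[(b)] For all $\theta\in\Theta$ with $\Delta_n(\theta)\le\epsilon_0$, \ $\norm{g_\theta-g^*}_\infty\le C\big(Z_n+s_n(\theta)^{1/2}\big)$.
\end{enumerate}
The constants in Eq.~\eqref{eq:tail} and in (a) can be chosen independently of $\theta^*$.
\end{theorem}

\begin{proof}[Sketch, details in Appendix~\ref{app:concentration}]
Lemma~\ref{lem:moments} bounds the correlation of the label noise with any $h\in\cT$ by $Z_n\norm h_\infty$. The derivative of $\cL_n$ along the vector $v$ of Lemma~\ref{lem:euler} is then a signal of order $r(\theta)^2$ plus a noise of order $Z_nr(\theta)$. It can vanish only if $r(\theta)\lesssim Z_n$.
\end{proof}

Part (b) describes a gap in the landscape. A stationary point is either suboptimal by the constant $\epsilon_0$, or accurate to $O(n^{-1/2})$ at almost every input. Nothing lies at the scales in between.

\subsection{No-density and low-density separation}

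\begin{theorem}[Super fast rates for analytic models]\label{thm:rates}
Under Assumptions~\ref{ass:analytic}, \ref{ass:surrogate} and~\ref{ass:specified}, let $\theta_n$ be an estimator that almost surely satisfies
\[
\Delta_n(\theta_n)\le1/n,\qquad\text{or}\qquad\Delta_n(\theta_n)\le\epsilon_0\ \text{ and }\ s_n(\theta_n)\le1/n.
\]
Let $f_n$ be decoded from $g_{\theta_n}$. Then
\[
\E\cR(f_n)-\cR(f^*)\le
\begin{cases}
Ce^{-cn}&\text{under no-density separation, Eq.~\eqref{eq:hard}},\\
Cn^{-(1+\alpha)/2}&\text{under low-density separation, Eq.~\eqref{eq:soft}}.
\end{cases}
\]
If $\Delta_n(\theta_n)\le1/n$ almost surely, the constants do not depend on $\theta^*$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:concentration}, Lemma~\ref{lem:cal} applies with $e\le C(Z_n+n^{-1/2})$. Under Eq.~\eqref{eq:hard}, the excess risk is bounded, and it vanishes unless $e\ge t_0$. This event has probability at most $Ce^{-cn}$. Under Eq.~\eqref{eq:soft}, the excess risk is at most $c_\alpha e^{1+\alpha}$, and integrating Eq.~\eqref{eq:tail} gives $\E Z_n^{1+\alpha}\le Cn^{-(1+\alpha)/2}$.
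\end{proof}

The rate beats $1/n$ as soon as $\alpha>1$. It has no logarithmic factor, and the estimator does not use $\alpha$. The exponent does not depend on the input dimension, on the architecture, or on the singularity at $\theta^*$.

\begin{remark}[Approximate models]
If $g^*$ is only within $\delta$ of $g_{\theta^*}$ in supremum norm, Theorem~\ref{thm:concentration} holds with $Z_n+\delta$ in place of $Z_n$ in (a) and (b). Indeed, Appendix~\ref{app:landscape} uses the labels only through Eq.~\eqref{eq:noise}, which then holds for the residuals $\phi(Y)-g_{\theta^*}(X)$ with $Z_n+\delta$.
\end{remark}

\begin{remark}[Scope and constants]
The architecture is fixed while $n$ grows. The constants, including $\epsilon_0$, depend on the model and on $\rho_\X$. They come from finiteness arguments and are not explicit. Our results therefore determine exponents, but not the sample size at which these become visible.
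\end{remark}

\section{Application to gradient descent}
\label{sec:gd}

Gradient descent slows down near singular minimizers, so one could fear that the number of steps needed is a power of $n$ that grows with the singularity. This does not happen. By Cauchy's estimates, $\nabla\cL_n$ has a Lipschitz constant $\Lambda$ on $\Theta$ that does not depend on the sample. Fix a step size $0<\tau\le1/\Lambda$, let $\Pi$ be the projection on $\Theta$, and consider
\begin{equation}\label{eq:gd}
\theta^{k+1}=\Pi\big(\theta^k-\tau\nabla\cL_n(\theta^k)\big),
\end{equation}
where superscripts index the iterates. The next two results hold for $n\ge3$ and are proved in Appendix~\ref{app:gd}.

\begin{theorem}[Gradient descent with restarts]\label{thm:restarts}
Under Assumptions~\ref{ass:analytic}, \ref{ass:surrogate} and~\ref{ass:specified}, draw $J$ independent starting points from a fixed law with support $\Theta$. Run $T\ge n/\log^2n$ steps of Eq.~\eqref{eq:gd} from each, keep the final iterate with the smallest training loss, and decode it into $f_n$. Then the two bounds of Theorem~\ref{thm:rates} hold with an additional term $Ce^{-cJ}$. In particular, $J=\lceil\log^2n\rceil$ restarts give the rate $n^{-(1+\alpha)/2}$.
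\end{theorem}

Near a solution, early stopping makes the projection unnecessary.

\begin{theorem}[Plain gradient descent]\label{thm:plain}
Under Assumptions~\ref{ass:analytic}, \ref{ass:surrogate} and~\ref{ass:specified} and Eq.~\eqref{eq:soft}, suppose that the model is defined and differentiable on all of $\R^p$, and that $\theta^*$ is interior to $\Theta$. There is a neighborhood of $\theta^*$, independent of $n$, such that $T=\lceil n/\log^2n\rceil$ steps of gradient descent without projection, started at any point of it, give $\E\cR(f_n)-\cR(f^*)\le Cn^{-(1+\alpha)/2}$.
\end{theorem}

\section{Application to the choice of activation}
\label{sec:activation}

We now show that the exponent is optimal and that analyticity cannot be dropped. It is enough to consider binary classification, with $\X=[-1,1]$, $Y=\pm1$, $g^*(x)=\E[Y\mid X=x]$, and least squares over the shallow networks
\[
\cN_{W,B}=\Big\{x\mapsto a_0+\sum_{j=1}^Wa_j\sigma(w_jx+b_j)\ :\ |a_j|,|w_j|,|b_j|\le B\Big\}.
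\]
We call $\sigma$ \emph{piecewise analytic} if $\R$ is covered by finitely many closed intervals, on each of which $\sigma$ agrees with a function that is analytic on a neighborhood of that interval. ReLU, leaky ReLU, squared ReLU, ELU and hard-swish are piecewise analytic and not analytic.

Given an input law $\mu$, let $\mathcal M_n(\mu)$ be the minimax expected excess risk. The infimum is over all learning rules. The supremum is over all $\rho$ with $\rho_\X=\mu$ and $g^*\in\cN_{W,B}$ that satisfy Eq.~\eqref{eq:soft}.

\begin{theorem}[Dichotomy of activations]\label{thm:dichotomy}
Let $\sigma$ be piecewise analytic and non-constant, and let $\alpha>0$. The following holds for all large enough $W$, $B$ and $c_\alpha$.
\begin{enumerate}
\item[(a)] If $\sigma$ is analytic, then $\mathcal M_n(\mu)\le C_\mu n^{-(1+\alpha)/2}$ for every $\mu$. For some $\mu$, $\mathcal M_n(\mu)\ge cn^{-(1+\alpha)/2}$ for all $n$.
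\item[(b)] If $\sigma$ is not analytic, there is a law $\mu$ such that $\mathcal M_n(\mu)\ge cn^{-(1+\alpha)/(2+\alpha)}$ for infinitely many $n$.
\item[(c)] If $\sigma$ is not analytic, there is a single distribution satisfying Eq.~\eqref{eq:soft}, whose target $g^*$ has one neuron, on which every least squares minimizer over $\cN_{W,B}$ satisfies, for infinitely many $n$,
\[
\E\cR(f_n)-\cR(f^*)\ge n^{-(1+\alpha)/(2+\alpha)}/\log n.
\]
\end{enumerate}
\end{theorem}

The upper bound in (a) is Theorem~\ref{thm:rates}, and the lower bounds are proved in Appendix~\ref{app:lower}. The exponent in (b) and (c) is attained. Indeed, least squares over a bounded class with a Lipschitz parametrization by a compact set satisfies $\E\norm{g_n-g^*}_{L^2}^2\le C\log n/n$ \citep[Chapter~11]{Gyorfi2002}, and under Eq.~\eqref{eq:soft} the excess risk is at most $C\norm{g_n-g^*}_{L^2}^{2(1+\alpha)/(2+\alpha)}$ \citep[Lemma~5.2]{Audibert2007}.

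\begin{example}[ReLU and GELU on the same data]
For ReLU, the target in (c) can be taken to be $g^*(x)=x/4$. GELU, SiLU and softplus satisfy $\sigma(x)-\sigma(-x)=x$, so they represent this target as well. On that distribution, with $\alpha=9$ for instance, least squares has excess risk $O(n^{-5})$ with these activations. With ReLU it exceeds $n^{-10/11}/\log n$ infinitely often.
\end{example}

\begin{remark}[Smoothness is not enough]\label{rmk:smooth}
Parts (b) and (c) also hold for the $C^\infty$ activation $\sigma(u)=e^{-1/u}\mathbf 1_{u>0}$.
\end{remark}

\section{Conclusion}

We have extended super fast rates from linear smoothers to analytic parametric models, however singular, and from global minimizers to the output of gradient descent. The argument works with functions instead of parameters. It uses the fact that an analytic model of fixed size cannot hide its error on a set of small mass, and that it can always move against a small error. A single kink in the activation destroys the first property, and super fast rates with it.

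Three questions remain open.
\begin{itemize}
\item How do $\kappa$ and $\epsilon_0$ depend on width and depth for regular input laws? An answer would allow the network to grow with $n$.
\item Does single-pass stochastic gradient descent reach the same rate?
\item The input law in Theorem~\ref{thm:dichotomy}(c) is discrete. What is the exact rate of least squares over ReLU networks for a fixed target and a regular density?
\end{itemize}

\appendix

\section{Geometry of analytic models}
\label{app:geometry}

\subsection{Proof of Lemma~\ref{lem:moments}}

We use two classical facts about the local ring $\mathcal O$ of germs of holomorphic functions at a point, with maximal ideal $\mathfrak m$. It is Noetherian, and every ideal satisfies $I=\bigcap_{l\ge1}(I+\mathfrak m^l)$ (Krull's intersection theorem).

Write $\xi=(\theta,\theta',v)$ and $h(\xi,x)=u_\theta(x)-u_{\theta'}(x)-Du_\theta(x)v$, with coordinates $h_i$ in an orthonormal basis of $\cH$. The parameter $\xi$ ranges over a compact set $\Xi\subset\R^{3p}$. By Cauchy's estimates, $h$ is bounded and holomorphic in $\xi$ on a complex neighborhood $U'$ of $\Xi$. Fix $\xi_0\in\Xi$. We first work near $\xi_0$.

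\paragraph{The ideal of moments.}
For a measurable $b$ from $\X$ to the unit ball of $\cH$, the function
\[
m_b(\xi)=\int\sum_ih_i(\xi,x)\,b(x)_i\,d\rho_\X(x)
\]
is holomorphic on $U'$. Let $I$ be the ideal generated by the germs at $\xi_0$ of all these functions. Since $\mathcal O$ is Noetherian, finitely many of them generate $I$. Call them $m_j=m_{b_j}$, $j\le k$.

\paragraph{Almost every evaluation lies in the ideal.}
Membership in $I+\mathfrak m^l$ is a linear condition on the Taylor coefficients of order less than $l$. By Krull's theorem, $I$ is therefore the common kernel of countably many linear forms $\chi$, each involving finitely many Taylor coefficients at $\xi_0$. By Cauchy's formula and Fubini's theorem,
\[
0=\chi(m_b)=\int\sum_i\chi(h_i(\cdot,x))\,b(x)_i\,d\rho_\X(x)\qquad\text{for every }b.
\]
Hence $\chi(h_i(\cdot,x))=0$ for almost every $x$. Outside a single null set, the germs of all $h_i(\cdot,x)$ thus belong to $I$.

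\paragraph{Division with uniform bounds.}
Let $D_1\subset U'$ be an open ball centered at $\xi_0$, and let $D_l$ be the concentric ball with radius divided by $l$. Let $E$ be the space of bounded holomorphic functions on $D_1$ whose germ lies in $I$. It is a Banach space for the supremum norm, because the forms $\chi$ are continuous. Let $E_l$ be the set of functions in $E$ that can be written on $D_l$ as $\sum_jc_jm_j$, with $c_j$ holomorphic and $|c_j|\le l$.

Each $E_l$ is convex and symmetric, and it is closed by Montel's theorem. Their union is $E$. By Baire's theorem, some $E_l$ has an interior point, and so contains a ball centered at zero. The functions $h_i(\cdot,x)$ are uniformly bounded. Therefore, for $x$ outside the null set,
\begin{equation}\label{eq:division}
h(\xi,x)=\sum_{j\le k}m_j(\xi)\,c_j(\xi,x)\qquad\text{for }\xi\in D_l,
\end{equation}
where the vector-valued $c_j(\cdot,x)$ are holomorphic and bounded uniformly in $x$. By Cauchy's estimates, they are Lipschitz on $D_{2l}$, uniformly in $x$. We do not need them to be measurable in $x$.

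\paragraph{Conclusion.}
Cover $\Xi$ by finitely many of the balls $D_{2l}$ obtained in this way. Collect all the functions $b_j$, and let $\X_0$ be the complement of the union of the null sets. For $\xi\in\Xi$, each $m_j(\xi)$ is a coordinate of $M(h(\xi,\cdot))$. The first two inequalities in (i) are then immediate, and the third follows from Eq.~\eqref{eq:division}.

On each ball, $h(\xi,\cdot)/\norm{h(\xi,\cdot)}_\infty=\sum_ja_jc_j(\xi,\cdot)$ with $a\in[-1,1]^k$. The map $(a,\xi)\mapsto\sum_ja_jc_j(\xi,\cdot)$ is Lipschitz for $\norm\cdot_\infty$. So $\cT_1$ lies in finitely many Lipschitz images of bounded finite-dimensional sets, which gives (ii). \qed

\subsection{Proof of Lemma~\ref{lem:euler}}

We use the following properties of globally subanalytic sets \citep{Bierstone1988,Dries1996}.
\begin{enumerate}
\item They include semialgebraic sets, and the graph over a compact semialgebraic set of any function that is analytic on a neighborhood of it. They are stable under first-order definitions.
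\item (Curve selection.) If $\theta_0$ is in the closure of such a set $A$, there is an analytic curve $\theta(t)$, defined near $0$, with $\theta(0)=\theta_0$ and $\theta(t)\in A$ for small $t>0$.
\item (Puiseux expansion.) A globally subanalytic function of $t>0$ that tends to zero as $t\to0$ is $O(t^b)$ for some $b>0$.
\end{enumerate}

The map $F(\theta)=M(u_\theta-u_{\theta^*})$ is real analytic on a neighborhood of $\Theta$, and $|F(\theta)|\le r(\theta)$. Call a vector $v$ \emph{admissible} at $\theta$ if
\[
v\perp N(\theta)\qquad\text{and}\qquad|F(\theta)-DF(\theta)v|\le(\eta/\kappa)\,|F(\theta)|.
\]
If $v$ is admissible and $\norm v\le1$, then $u_\theta-u_{\theta^*}-Du_\theta v$ belongs to $\cT$ and has moments $F(\theta)-DF(\theta)v$. By Lemma~\ref{lem:moments}(i), its supremum norm is at most $\eta\,r(\theta)$. It remains to find a short admissible vector.

Let $\omega(\theta)$ be the smallest norm of an admissible vector, truncated at $1$, with $\omega(\theta)=1$ if there is none. Let $\bar\omega(t)=\sup\{\omega(\theta):\theta\in\Theta,\ |F(\theta)|\le t\}$. Both functions are globally subanalytic. We claim that $\bar\omega(t)\to0$ as $t\to0$.

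Otherwise, for some $\epsilon>0$, the closure of $A=\{\theta\in\Theta:\omega(\theta)>\epsilon\}$ contains a zero $\theta_0$ of $F$, by compactness. The map $F$ does not vanish on $A$, since $v=0$ is admissible at its zeros. Along a curve given by curve selection, we therefore have
\[
F(\theta(t))=a\,t^k+O(t^{k+1}),\qquad a\ne0,\quad k\ge1.
\]
Set $v(t)=t\,\theta'(t)/k$. Then $v(t)\to0$ and
\[
F(\theta(t))-DF(\theta(t))v(t)=F(\theta(t))-\frac tk\,\frac{d}{dt}F(\theta(t))=O(t^{k+1}).
\]
For small $t>0$ and $\nu\in N(\theta(t))$, the function $t'\mapsto\scap\nu{\theta(t')}$ has a local maximum at $t$, because the curve stays in $\Theta$. Hence $v(t)\perp\nu$. So for small $t>0$ the vector $v(t)$ is admissible and has norm at most $\epsilon$, which contradicts $\theta(t)\in A$.

By the Puiseux expansion, there are $r_0,\beta\in(0,1)$ with $\bar\omega(t)\le t^\beta$ for $t\le r_0$. If $r(\theta)\le r_0$, then $\omega(\theta)\le\bar\omega(r(\theta))\le r(\theta)^\beta<1$, as required. \qed

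\section{Proof of Theorem~\ref{thm:concentration}}
\label{app:concentration}

\subsection{Control of the noise}

Write $P$ and $P_n$ for population and empirical means, and $\epsilon=\phi(Y)-g^*(X)$. Almost surely all inputs lie in $\X_0$, which we assume from now on. Define
\[
Z_n=\sup_{h\in\cT_1}\max\Big\{\big|P_n\scap\epsilon h\big|,\ \big|(P_n-P)\norm h^2\big|\Big\}.
\]
Both processes are centered averages of bounded terms that are Lipschitz in $h$ for $\norm\cdot_\infty$. By Hoeffding's inequality, their increments are sub-Gaussian for the metric $C\norm\cdot_\infty/\sqrt n$. Dudley's entropy bound and Lemma~\ref{lem:moments}(ii) give $\E Z_n\le C/\sqrt n$. Changing one sample changes $Z_n$ by at most $C/n$, so McDiarmid's inequality gives Eq.~\eqref{eq:tail}. No constant depends on $\theta^*$. By homogeneity, for all $h\in\cT$,
\begin{equation}\label{eq:noise}
\big|P_n\scap\epsilon h\big|\le Z_n\norm h_\infty.
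\end{equation}
By Lemma~\ref{lem:moments}(i), we also have $P_n\norm h^2\ge(\kappa^{-2}-Z_n)\norm h_\infty^2$.

\subsection{Control of the landscape}
\label{app:landscape}

On a ball of $V$ containing all values of the model, $\Omega$ is $\lambda$-strongly convex and $\nabla\Omega$ is $L$-Lipschitz, for some $0<\lambda\le L$. Hence $\norm{g_\theta-g^*}_\infty\le L\,r(\theta)$, and it suffices to bound $r(\theta)$. This quantity is bounded on $\Theta$, so both claims are trivial when $Z_n$ exceeds a positive constant. Assume that $Z_n\le1/(2\kappa^2)$, and set
\[
a=\lambda/(4\kappa^2),\qquad h=u_\theta-u_{\theta^*},\qquad r=r(\theta),\qquad G(\theta)=\cL_n(\theta)-\cL_n(\theta^*).
\]
Then $\lambda P_n\norm h^2\ge2ar^2$ and $G(\theta)\le\Delta_n(\theta)$.

\paragraph{Values.}
Since $g^*=\nabla\Omega(u_{\theta^*})$,
\[
G(\theta)=P_n\big[\Omega(u_\theta)-\Omega(u_{\theta^*})-\scap{\nabla\Omega(u_{\theta^*})}h\big]-P_n\scap\epsilon h .
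\]
The bracket lies between $\lambda\norm h^2/2$ and $L\norm h^2/2$. With Eq.~\eqref{eq:noise}, we get
\begin{equation}\label{eq:values}
ar^2-Z_nr\le G(\theta)\le Lr^2+Z_nr.
\end{equation}
The left inequality implies
\begin{equation}\label{eq:radius}
r\le Z_n/a+\big(\max\{G(\theta),0\}/a\big)^{1/2},
\end{equation}
which proves (a).

\paragraph{Slopes.}
Apply Lemma~\ref{lem:euler} with $\eta=a/L\le1$. Suppose that $r\le r_0$, let $v$ be the vector it provides, and let $w=Du_\theta v$. Then $w\in\cT$, $\norm{w-h}_\infty\le\eta r$ and $\norm w_\infty\le2r$. Therefore
\begin{align*}
\scap{\nabla\cL_n(\theta)}v
&=P_n\scap{g_\theta-g^*}h+P_n\scap{g_\theta-g^*}{w-h}-P_n\scap\epsilon w\\
&\ge2ar^2-L\eta r^2-2Z_nr=ar^2-2Z_nr.
\end{align*}
Since $v\perp N(\theta)$, the left side is at most $s_n(\theta)\norm v$. We obtain
\begin{equation}\label{eq:slopes}
r^\beta s_n(\theta)\ge ar^2-2Z_nr\qquad\text{whenever }r\le r_0.
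\end{equation}
Now set
\[
\epsilon_0=ar_0^2/4,\qquad z_0=\min\{1/(2\kappa^2),\ ar_0/2\}.
\]
If $Z_n\le z_0$ and $G(\theta)\le\epsilon_0$, then Eq.~\eqref{eq:radius} gives $r\le r_0$. As $r^\beta\le1$, Eq.~\eqref{eq:slopes} yields $r\le2Z_n/a+(s_n(\theta)/a)^{1/2}$. This proves (b). \qed

\section{Gradient descent}
\label{app:gd}

We keep the notation of Appendix~\ref{app:concentration}, and write $G_k=G(\theta^k)$.

\subsection{Decrease of the training loss}

\begin{lemma}[Convergence to the noise level]\label{lem:descent}
There is a relatively open neighborhood $O$ of $\theta^*$ in $\Theta$, independent of $n$, such that if $\theta^0\in O$ and $Z_n\le z_0$, then $G_k\le C(Z_n^2+k^{-1-\beta})$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Take $O=\{\theta\in\Theta:Lr(\theta)^2+z_0r(\theta)<\epsilon_0\}$. It is open since $r$ is continuous, and $G_0\le\epsilon_0$ by Eq.~\eqref{eq:values}.

Let $d_k=\theta^{k+1}-\theta^k$. The projection gives $-d_k/\tau-\nabla\cL_n(\theta^k)\in N(\theta^{k+1})$, and thus $\scap{\nabla\cL_n(\theta^k)}{d_k}\le-\norm{d_k}^2/\tau$. Since $\tau\Lambda\le1$, it follows that
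\begin{equation}\label{eq:step}
G_k-G_{k+1}\ge\norm{d_k}^2/(2\tau)\qquad\text{and}\qquad s_n(\theta^{k+1})\le2\norm{d_k}/\tau.
\end{equation}

Let $A=16L/a^2+4/a$, and consider any $\theta$ with $AZ_n^2<G(\theta)\le\epsilon_0$. The right inequality in Eq.~\eqref{eq:values} forces $r>4Z_n/a$, and then $G(\theta)\le2Lr^2$. We also have $r\le r_0$, so Eq.~\eqref{eq:slopes} gives
\[
s_n(\theta)\ge(a/2)\,r^{2-\beta}\ge c\,G(\theta)^{1-\beta/2}.
\]

Suppose that $G_k>AZ_n^2$, as otherwise there is nothing to prove. Then $G_j\in(AZ_n^2,\epsilon_0]$ for all $j\le k$, and Eq.~\eqref{eq:step} gives $G_j-G_{j+1}\ge c\,G_{j+1}^{2-\beta}$ for $j<k$. If $G_{j+1}\ge G_j/2$, convexity gives
\[
G_{j+1}^{\beta-1}-G_j^{\beta-1}\ge(1-\beta)\,G_j^{\beta-2}(G_j-G_{j+1})\ge(1-\beta)c/4.
\]
Otherwise the same difference is at least $(2^{1-\beta}-1)\epsilon_0^{\beta-1}$. Summing over $j$ yields $G_k^{\beta-1}\ge ck$. Hence $G_k\le Ck^{-1/(1-\beta)}\le Ck^{-1-\beta}$.
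\end{proof}

\subsection{Proof of Theorem~\ref{thm:restarts}}

The set $O$ has positive probability under the law of the starting points. So one of them lies in $O$, except with probability $e^{-cJ}$. Suppose that this happens and that $Z_n\le z_0$. Since $T^{-1-\beta}\le C/n$, this run ends with $G_T\le C(Z_n^2+1/n)$. The selected iterate satisfies the same bound, and Eq.~\eqref{eq:radius} gives $r\le C(Z_n+n^{-1/2})$. This last inequality is trivial if $Z_n>z_0$. We conclude as in the proof of Theorem~\ref{thm:rates}, using the boundedness of the loss when no starting point lies in $O$. \qed

\subsection{Proof of Theorem~\ref{thm:plain}}

Let $D>0$ be the distance from $\theta^*$ to the boundary of $\Theta$. We show that the projected iterates remain in the interior with high probability, in which case they coincide with the plain ones.

Assume that $\theta^0\in O$ and $Z_n\le z_0$. By Eq.~\eqref{eq:values}, $\min_\Theta G\ge-Z_n^2/(4a)$. By Eq.~\eqref{eq:step}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:descent},
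\[
\sum_{j=k}^{2k-1}\norm{d_j}\le\big(2\tau k\,(G_k-\min_\Theta G)\big)^{1/2}\le C\big(\sqrt k\,Z_n+k^{-\beta/2}\big).
\]
In the same way, for any $k_0\ge1$, the first $k_0$ steps have total length at most $C\sqrt{k_0}\,(r(\theta^0)+Z_n)$. Summing over the blocks $k=k_0,2k_0,4k_0,\dots$ up to $T$, we get
\[
\max_{k\le T}\norm{\theta^k-\theta^*}\le\norm{\theta^0-\theta^*}+C\sqrt{k_0}\,r(\theta^0)+Ck_0^{-\beta/2}+C\big(\sqrt{k_0}+\sqrt T\big)Z_n.
\]
Choose $k_0$ large, and then a neighborhood of $\theta^*$ inside $O$, so that the first three terms add up to at most $D/2$. The iterates then stay in the interior unless $Z_n>c/\sqrt T$. By Eq.~\eqref{eq:tail}, this has probability at most $Ce^{-cn/T}\le Ce^{-c\log^2n}$, which is $O(n^{-(1+\alpha)/2})$. Outside this event, the proof of Theorem~\ref{thm:restarts} applies. \qed

\section{Lower bounds}
\label{app:lower}

\subsection{A common construction}

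The activation is strictly monotone on some interval. So there is a one-neuron network $g_0(x)=a(\sigma(wx+b)-\sigma(b))$ that is increasing on $[-1,1]$, with $g_0(0)=0$ and $|g_0|\le1/4$. For ReLU we take $g_0(x)=x/4$.

We will choose points $1\ge x_1>x_2>\dots>0$. Put $t_k=g_0(x_k)$ and $\mu_k=t_k^\alpha$. We always require that $\mu_1\le1/4$ and $\mu_{k+1}\le\mu_k/2$. The law $\mu$ gives mass $\mu_k$ to $x_k$, and the remaining mass to $x_0=-1$.

In binary classification, a wrong decision at $x$ costs $|g^*(x)|$. Every target with $|g^*|\ge|g_0|/2$ on the atoms satisfies
\[
\Pbb(\gamma(X)\le t)\le\mu(|g_0|\le2t)\le2^\alpha\big(2+|g_0(-1)|^{-\alpha}\big)\,t^\alpha,
\]
which is Eq.~\eqref{eq:soft} for $c_\alpha$ large enough.

\begin{lemma}[Two targets]\label{lem:two}
Let $g_1\in\cN_{W,B}$ satisfy $|g_1|\le1$, $|g_1|\ge|g_0|/2$ on the atoms, $g_1(x_k)\le-t_k$, and $n\norm{g_1-g_0}_{L^2(\mu)}^2\le A$. Then $\mathcal M_n(\mu)\ge e^{-2A}t_k^{1+\alpha}/4$.
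\end{lemma}
\begin{proof}
At each input, the Kullback--Leibler divergence between the two label laws is at most their $\chi^2$ divergence, which is $(g_1-g_0)^2/(1-g_0^2)\le2(g_1-g_0)^2$. The divergence between the two samples is thus at most $2A$. The prediction at $x_k$ is a test between them. By the Bretagnolle--Huber inequality \citep[Chapter~2]{Tsybakov2009}, one of its two error probabilities is at least $e^{-2A}/4$. An error costs at least $t_k\mu_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}(a)}

Take $t_k=q^k$, where $q>0$ satisfies $q\le g_0(1)\le1/4$ and $q^\alpha\le1/4$. Given $n$, let $k\ge1$ be the first index with $t_k\le n^{-1/2}$, so that $t_k\ge qn^{-1/2}$. Let $g_1=g_0-2t_k$. We have $|t_j-2t_k|\ge t_j/2$ for all $j\ge1$, and $|g_1(-1)|\ge|g_0(-1)|$. Lemma~\ref{lem:two} applies with $A=4$. \qed

\subsection{A kink produces bumps}

\begin{lemma}[Bumps]\label{lem:bump}
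Let $\sigma$ be piecewise analytic and not analytic. There are $W_1$ and $B_1$, depending only on $\sigma$ and $\alpha$, with the following property. For every $\delta\in(0,1]$, there is a continuous function $b_\delta$ with $b_\delta(0)=1$, vanishing on $\{-1\}\cup[\delta,1]$, such that for all small enough $s>0$, some $w_s\in\cN_{W_1,B_1}$ satisfies $\sup_{[-1,1]}|w_s-s\,b_\delta|\le s^{2+\alpha}$.
\end{lemma}
\begin{proof}
At some point $b^*$, the right and left Taylor coefficients $\sigma_i^+$ and $\sigma_i^-$ differ for some order $i=q$. By continuity, $q\ge1$. Fix an integer $K>q(2+\alpha)$. Since Vandermonde matrices are invertible, there are $c_1,\dots,c_K$ with $\sum_jc_jj^i=\mathbf 1_{i=q}$ for $0\le i<K$. As $\eta\to0^+$, uniformly for $|u|\le2$,
\[
\sum_{j=1}^Kc_j\,\sigma(b^*+j\eta u)=\eta^qQ(u)+O(\eta^K),\qquad Q(u)=\sigma_q^-u^q+(\sigma_q^+-\sigma_q^-)\max\{u,0\}^q.
\]
Evaluate this at $u=x+\delta-2i\delta/(q+1)$, multiply by $(-1)^i\binom{q+1}i$, and sum over $0\le i\le q+1$. This finite difference cancels $u^q$. It turns $\max\{u,0\}^q$ into a nonzero multiple of the B-spline with support $[-\delta,\delta]$, which is positive at $0$. Let $b_\delta$ be this spline, normalized by $b_\delta(0)=1$.

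Up to a change of sign, we have built a network equal to $\eta^qA_\delta b_\delta+O(\eta^K)$, with $A_\delta>0$. It has $K(q+2)$ neurons, and its weights are bounded independently of $\delta$ and of $\eta\le1$. With $\eta=(s/A_\delta)^{1/q}$, the error is $O(s^{K/q})=o(s^{2+\alpha})$.
\end{proof}

For the activation of Remark~\ref{rmk:smooth}, the conclusion of the lemma holds with $w_s=s\,b_\delta$ and
\[
b_\delta(x)=\frac{\sigma(\delta-x)}{\sigma(\delta)}-\frac{\sigma(\delta+1)\,\sigma(-x)}{\sigma(\delta)\,\sigma(1)}.
\]
The next proof uses only this conclusion and the existence of $g_0$, so it also proves the remark.

\subsection{Proof of Theorem~\ref{thm:dichotomy}(b) and (c)}

We choose the points $x_k$ one after the other. At step $k\ge1$, let $\delta=|x_{k-1}|$, so that $b_\delta$ vanishes at $x_0,\dots,x_{k-1}$. Set $n_k=\lfloor t_k^{-(2+\alpha)}\rfloor$. We take $x_k$ so small that $b_\delta\in[3/4,5/4]$ on $[0,x_k]$ and, if $k\ge2$, that $n_{k-1}\mu_k\le1/8$. Below, ``for $t_k$ small'' refers to finitely many further conditions, which depend only on $k$ and on the earlier points. We take $W$ and $B$ large enough for all the networks $g_0-w_s$ to lie in $\cN_{W,B}$. Note that
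\begin{equation}\label{eq:cost}
t_k^{1+\alpha}\ge n_k^{-(1+\alpha)/(2+\alpha)}/2.
\end{equation}

\paragraph{All learning rules.}
Let $g_1=g_0-w_s$ with $s=4t_k$. For $t_k$ small, $|g_1|\le1$ and $w_s\in[2t_k,6t_k]$ on $[0,x_k]$. Hence $g_1(x_j)\le-t_k$ for all $j\ge k$. For $j<k$ and $t_k$ small, $|w_s(x_j)|\le s^{2+\alpha}\le|g_0(x_j)|/2$. Moreover, for $t_k$ small,
\[
\norm{g_1-g_0}_{L^2(\mu)}^2\le36t_k^2\cdot2\mu_k+s^{4+2\alpha}\le73\,t_k^{2+\alpha}.
\]
Lemma~\ref{lem:two} with $n=n_k$ and $A=73$, together with Eq.~\eqref{eq:cost}, proves (b).

\paragraph{Least squares on a fixed distribution.}
Let the target be $g_0$, and let $n=n_k$. Denote by $N_j$ the number of samples at $x_j$, and by $\bar Y_j$ their mean label (zero if $N_j=0$). Least squares minimizes
\[
S(g)=\sum_jN_j\big(g(x_j)-\bar Y_j\big)^2.
\]
Consider the following three events.
\begin{enumerate}
\item $N_j=0$ for all $j>k$, and $N_kt_k^2\in[1/2,2]$. The first condition fails with probability at most $2n_k\mu_{k+1}\le1/4$. For $t_k$ small, the second fails with probability at most $1/4$ by Chebyshev's inequality, since $n_k\mu_k\sim t_k^{-2}$.
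\item $\sum_{j<k}N_j(\bar Y_j-g_0(x_j))^2\le2k$. Given the inputs, each of the $k$ terms has mean at most one, so this has probability at least $1/2$.
\item $-20\sqrt k\,t_k\le\bar Y_k\le-10\sqrt k\,t_k$. On the first event, this asks that $\sqrt{N_k}(\bar Y_k-t_k)$ fall in an interval of length at least $7$ inside $[-30\sqrt k,0]$. By the Berry--Esseen theorem, for $t_k$ small, its probability given the inputs is at least some $\pi_k>0$ that depends only on $k$.
\end{enumerate}
Given the inputs, the last two events are independent. All three therefore hold with probability at least $\pi_k/4$.

On their intersection, take $s=(t_k-\bar Y_k)/b_\delta(x_k)$, which lies in $(0,28\sqrt k\,t_k]$. The function $g_0-s\,b_\delta$ equals $\bar Y_k$ at $x_k$, and equals $g_0$ at the earlier atoms. For $t_k$ small, the network $g_0-w_s$ thus satisfies
\[
S(g_0-w_s)\le2\cdot2k+2n_ks^{4+2\alpha}\le4k+1.
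\]
On the other hand, every $g$ with $g(x_k)\ge0$ has $S(g)\ge N_k\cdot100k\,t_k^2\ge50k$. So every minimizer is negative at $x_k$, where $g_0$ is positive. The expected excess risk is at least $\pi_kt_k^{1+\alpha}/4$. For $t_k$ small, $\log n_k\ge8/\pi_k$, and Eq.~\eqref{eq:cost} gives (c). \qed

\end{document}
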